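\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
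\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\mathrm{sd}}

\title{Optimal Warm-Started Memory Gating\\ with Unknown Initialization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding which facts a language-model agent should remember can be modeled as linear apple tasting with delayed one-sided feedback and a warm start. For this model, Ji et al.\ (2026) proved a regret bound of $\tilde O(T\epsilon\wedge(d\sqrt T+md)/\kappa)$, where $T$ is the horizon, $d$ the dimension, $m$ the delay window, $\kappa$ the probability that a delay falls within the window, and $\epsilon$ a \emph{known} bound on the initialization error. In this paper, we remove the knowledge of $\epsilon$ and determine the optimal dependence on it. We give an efficient algorithm with one tuning parameter $B$, the regret tolerated when the warm start is exact. For an isotropic warm start, a fixed confidence level and a fixed decision threshold, its regret is of order $B+\epsilon(m\sqrt d\wedge\sqrt{mT})$ plus an estimation cost that passes from $T\epsilon$, through $T\epsilon^{2/3}(\kappa B)^{-1/3}$, to $\frac{dT}{\kappa B}\log\frac{e\kappa B\epsilon}{d^{3/2}}$ as $\epsilon$ grows up to the threshold. A lower bound shows that this whole trade-off is optimal against adaptive contexts, with no logarithmic gap. Tuning $B$ to a known $\epsilon$ improves the earlier bound by polynomial factors, and gives the minimax regret up to a universal constant for every shape of the warm-start ellipsoid.
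\end{abstract}

\section{Introduction}

An agent with a finite memory must decide, for each fact it extracts from a conversation, whether to store it. The value of a fact is revealed only if the fact is stored, and then only when a later query retrieves it. \citet{ji2026} formalized this task as apple tasting with linear utilities and delayed one-sided feedback. Their learner starts from a parameter fitted on other users, which is within distance $\epsilon$ of the current user's parameter. Their main theorem states that, for sufficiently small $\epsilon$, the Warm-Start UCB algorithm satisfies with high probability
\begin{align}\label{eq:old}
\regret(T)\le\tilde O\bigg(\min\bigg\{T\epsilon,\ \frac{d\sqrt T+md}{\kappa}\bigg\}\bigg).
\end{align}

This guarantee leaves the value of the warm start undetermined in two respects. First, $T\epsilon$ is the regret of never updating the pre-trained parameter, while the other term is the rate for learning from scratch \citep{vernade2020}. So \eqref{eq:old} shows no gain from combining the two. Second, the algorithm uses $\epsilon$ to set both its regularization and its confidence radius. Yet $\epsilon$ measures how atypical a new user is, which is hard to know before the interaction. We therefore ask: \emph{what regret is achievable as a function of the initialization error, when that error is not known?}

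No learner can be optimal for all errors at once, because detecting a poor warm start requires storing facts that a good warm start correctly rejects. The answer is thus a Pareto frontier, which we determine. We make three contributions.
\begin{itemize}[leftmargin=*]
\item We propose Multi-Radius Gating, which does not use $\epsilon$ or any upper bound on it. Given a budget $B$, its regret is $O(R_B(\epsilon))$ for every $\epsilon\ge0$, where $R_B$ is explicit and $R_B(0)=B$ (Theorem~\ref{thm:main}). The choice $B=\sqrt T$ already recovers \eqref{eq:old} for all $\epsilon\le\sqrt d$, up to an additive $\sqrt T$ that we show to be necessary.
\item For known $\epsilon$, we obtain a bound that implies \eqref{eq:old} and improves its dependence on $\epsilon$, $d$ and $\kappa$ (Corollary~\ref{cor:known}). In particular, the cost of delay drops from $md/\kappa$ to at most $\epsilon(m\sqrt d\wedge\sqrt{mT})$, so it shrinks with the initialization error.
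\item We prove matching lower bounds when $\epsilon$ is at most the decision threshold (Theorem~\ref{thm:lower}). The bound for known $\epsilon$ is optimal up to a universal constant for every warm-start ellipsoid. The entire frontier $R_B$ is optimal up to a constant whenever the two longest axes of the ellipsoid are comparable.
\end{itemize}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$, and let $\wedge$ and $\vee$ stand for minimum and maximum. Vectors and matrices are set in boldface, $\|\xb\|_{\Vb}=(\xb^\top\Vb\xb)^{1/2}$, and $\preceq$ is the semidefinite order. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, whereas $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ also hide logarithms. All logarithms without a subscript are natural.

\section{Related Work}

\paragraph{Learning with Apple Tasting Feedback.} The apple tasting model is due to \citet{helmbold2000}; see \citet{raman2024} for minimax rates over hypothesis classes and \citet{balagopalan2026} for the broader setting of contextual partial monitoring. Without delay, our model is a two-action linear contextual bandit. There, inverse-gap weighting attains the rates $\tilde O(\sqrt{dT})$ and $O(T^{3/4})$ for a parameter of known norm \citep{abe1999,foster2020}. \citet{abe1999} also gave a $T^{3/4}$ lower bound, and \citet{li2019} showed that a factor $\sqrt{\log T}$ is necessary in linear contextual bandits. These rates reappear as special cases of Corollary~\ref{cor:known}, and we do not claim them as new.

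\paragraph{Learning with Delayed Feedback.} \citet{vernade2020} introduced the windowed estimator on which \eqref{eq:old} is based. They proved a multi-armed lower bound scaling as $\kappa^{-1/2}$, and pointed out that Bernstein-type bounds should help when $\kappa$ is known. For a fixed action set, \citet{schlisselberg2026} obtained near-optimal additive delay penalties, which are dimension-free for loss-independent delays and grow as $\sqrt d$ for loss-dependent ones. For adversarial contexts, the regression-based method of \citet{levy2025} pays order $m\sqrt T$, times a stability factor, under a constant delay $m$. These works do not relate the delay penalty to the accuracy of a warm start.

\paragraph{Warm Starts and Model Selection.} \citet{chandak2026} and \citet{han2026} study linear bandits with offline data and immediate feedback. The latter use an ellipsoidal bound on the offline bias and give a data-dependent guarantee when this bound is estimated, but do not characterize the cost of not knowing it. Adaptation to the parameter norm has been studied by \citet{ghosh2021} for stochastic contexts and by \citet{gales2022} for optimistic algorithms. Closest to our question are the Pareto frontiers for a favored arm \citep{lattimore2015}, a hinted action \citep{cutkosky2022}, nested policy classes \citep{marinov2021} and an unknown dimension \citep{zhu2022}. Trade-offs of the form $dT/B$ are familiar from that literature. Our frontier is instead indexed by the distance to the warm start, accounts for delay, and has no logarithmic slack. Like the lower bound of \citet{jin2026} for adaptive action sets, ours aims the contexts at directions in which the learner is still uncertain.

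\section{Algorithm and Analysis}\label{sec:main}

In this section, we recall the model, define the rate $R_B$, and state the algorithm with its upper and lower bounds. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Problem Setup}

\subsubsection{Interaction Protocol}

We use the model of \citet{ji2026}. In round $t\in[T]$ the learner sees $\xb_t\in\RR^d$ and picks $a_t\in\{\add,\skp\}$. The fact has a label $y_t\sim\mathrm{Bernoulli}(\eta_t)$, where $\eta_t=\langle\btheta^\star,\xb_t\rangle\in[0,1]$, and an independent delay $D_t>0$ drawn from a fixed law. Skipping yields no feedback. Adding reveals $z_{t,t'}=y_t\ind\{D_t\le t'-t\}$ at the end of each round $t'>t$.

As in the analysis of \citet{ji2026}, contexts may depend on the past. Let $\cF_{t-1}$ be generated by $\xb_t$ and all contexts, actions, labels and delays before round $t$. The laws of $y_t$ and $D_t$ above are conditional on $\cF_{t-1}$ and $a_t$. We write $\EE_{t-1}=\EE[\,\cdot\mid\cF_{t-1}]$.

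\begin{assumption}\label{as:delay}
The learner knows an integer $m\in[T]$ and the probability $\kappa=\PP(D_t\le m)>0$.
\end{assumption}

\begin{assumption}\label{as:norm}
All contexts have Euclidean norm at most a known $L$.
\end{assumption}

We allow $\kappa$ to be arbitrarily small.

\subsubsection{Learning Objective}

With the costs normalized as in \citet{ji2026}, the expected reward of $\add$ exceeds that of $\skp$ by the \emph{margin} $\Delta_t=\eta_t-\tau$, where $\tau\in(0,1)$ is the known storage cost. The optimal policy adds when $\Delta_t\ge0$, and the pseudo-regret against it is
\begin{align*}
\regret(T)=\sum_{t=1}^T\Delta_t\big(\ind\{\Delta_t\ge0\}-\ind\{a_t=\add\}\big).
\end{align*}

\subsection{Warm Starts of Unknown Quality}

The learner receives a center $\bmu_0$ and a shape matrix $\bSigma_0\succeq\Ib$. An \emph{instance of radius $\epsilon$} consists of a parameter with $\|\btheta^\star-\bmu_0\|_{\bSigma_0}\le\epsilon$, a delay law and a rule for choosing contexts, all consistent with the model above. If the radius condition holds only with probability $1-\delta_0$ over the user and the pre-training data, as in \citet{ji2026}, one adds $\delta_0$ to our failure probabilities.

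Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $\bSigma_0$, with orthonormal eigenvectors $\eb_1,\dots,\eb_d$. By rescaling, \emph{we assume from now on that $L=\sigma_1=1$}. To return to the original units, replace $\epsilon$ by $L\epsilon/\sqrt{\sigma_1}$ and $\sigma_i$ by $\sigma_i/\sigma_1$. After rescaling, $|\langle\btheta^\star-\bmu_0,\xb_t\rangle|\le\epsilon$.

The shape enters our bounds through two quantities. Let $q_1\le q_2\le\cdots$ list the numbers $4^l\sigma_i$, for $i\in[d]$ and integers $l\ge0$, with multiplicity. Define
\begin{align*}
\rho_k=\frac1{\sqrt{kq_k}},\qquad d_m=\sum_{i=1}^{d\wedge\lceil T/m\rceil}\frac1{\sigma_i}.
\end{align*}
Informally, the ellipsoid of radius $\epsilon$ has room for $k$ independent binary decisions at margin $\epsilon\rho_k$. Note that $\rho_1=1$ and $d_m\ge1$. For a confidence level $\delta\in(0,1)$, set
\begin{align*}
\nu_\epsilon=\frac{(\tau+\epsilon)\wedge1}{\kappa},\qquad
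\chi_\epsilon=\frac{\tau+\epsilon}{\kappa}\log\frac{e(\tau+\epsilon)}{\tau\delta}.
\end{align*}
For a budget $B>0$, our rate is
\begin{align}\label{eq:rate}
R_B(\epsilon)=B
+\underbrace{T\max_{k\ge1}\Big(\epsilon\rho_k\wedge\frac{k\nu_\epsilon}{B}\Big)}_{\text{estimation}}
+\underbrace{m\epsilon\sqrt{d_m}}_{\text{delay}}
+\underbrace{T\Big(\epsilon\wedge\frac{\chi_\epsilon}{B}\Big)}_{\text{confidence}}.
\end{align}
Since $\rho_k\to0$, the maximum is a locally uniform limit of finite maxima, so $R_B$ is continuous. It increases strictly from $R_B(0)=B$ to infinity, and hence has an inverse on $[B,\infty)$.

\subsection{Online Adaptation}

\begin{algorithm}[t]
\caption{Multi-Radius Gating}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $\bmu_0$, $\bSigma_0$, $(m,\kappa)$, $T$, $\delta$, and a budget $B>0$. Let $C_0=10^5$.
\STATE Set $\gamma_j=4^jB/T$, $\epsilon_j=R_B^{-1}(T\gamma_j)$, $J=\min\{j\ge0:\gamma_j\ge1\}$ and $j_1=0$.
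\STATE For $j\in[J]$, set $\lambda_j=T\gamma_j^2/\epsilon_j^2$, $\Vb_0^j=\lambda_j\bSigma_0$, $Z_0^j=0$, and $\btheta_s^j=\bmu_0$ for $s\le0$.
\FOR{$t=1,\dots,T$}
\STATE Receive $\xb_t$ and set $f_t^0=\langle\bmu_0,\xb_t\rangle-\tau$.
\STATE For $j\in[J]$, let $f_t^j$ be $\langle\btheta^j_{t-m-1},\xb_t\rangle-\tau$ clipped to $[f_t^0-\epsilon_j,\,f_t^0+\epsilon_j]$. Set $f_t=f_t^{j_t}$.
\STATE Play $\add$ with probability $p_t$, where $p_t=1$ if $f_t\ge0$ and $p_t=\gamma_0/(\gamma_0+|f_t|)$ otherwise.
\STATE For $j\in[J]$, set $\Vb_t^j=\Vb_{t-1}^j+\omega_t^j\xb_t\xb_t^\top$, where (with $1/0=\infty$)
\[
\omega_t^j=\ind\{j_t\le j\}\cdot\min\bigg\{\frac{\gamma_j}{\gamma_j+|f_t|},\ \frac{1}{m\|\xb_t\|^2_{(\Vb^j_{t-1})^{-1}}}\bigg\}.
\]
\STATE If $s=t-m\ge1$, set $\tilde y_s=\ind\{a_s=\add\}z_{s,s+m}/(\kappa p_s)$ and, for $j\in[J]$,
\[
\btheta_s^j=\btheta_{s-1}^j+\omega_s^j\big(\tilde y_s-\langle\btheta_{s-1}^j,\xb_s\rangle\big)(\Vb_s^j)^{-1}\xb_s .
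\]
\STATE For $j\in[J]$, set $Z_t^j=Z_{t-1}^j+\phi_t^j(f_t-f_t^j)$, with $\phi_t^j$ as in \eqref{eq:phi}.
\STATE Set $j_{t+1}=\max\big(\{j_t\}\cup\{j\in[J]:Z_t^j>16C_0T\gamma_j\}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} keeps one margin estimate $f_t^j$ for each candidate radius $\epsilon_j$. Level $0$ has $\epsilon_0=0$ and is the frozen pre-trained scorer. The other levels are weighted ridge regressions, and their radii are spaced so that the target regret $R_B(\epsilon_j)=T\gamma_j$ quadruples from one level to the next. With rank-one updates, a round costs $O(d^2)$ operations per level. The design has three parts.

\paragraph{Shared exploration.} The learner follows the current level $j_t$ and explores by inverse-gap weighting \citep{abe1999,foster2020}, at a rate fixed by $B$. The label $\tilde y_s$ corrects for both skipping and truncation at $m$ rounds. It is unbiased for $\eta_s$, so every level can use it.

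\paragraph{Capped weights.} The first term in $\omega_t^j$ offsets the variance of $\tilde y_t$. The second caps the leverage of a sample at $1/m$, so the design matrix grows by at most a factor $e$ while a label is pending. Weighting by uncertainty was used against corruption by \citet{he2022}. Here it controls the delay, and we bound its cost without a logarithm through a trace potential (see \citealp{carpentier2020}, for potentials other than the log-determinant).

\paragraph{Selection without labels.} The level is chosen by an online version of the method of \citet{lepski1991}: the learner moves to a higher level once it has disagreed with that level too much. Disagreement is measured by
\begin{align}\label{eq:phi}
\phi_t^j(u)=\frac{u^2}{\gamma_j+|f_t|+|u|}.
\end{align}
This loss is large enough to control the regret and small enough to be controlled by the weighted regression, and its square root is subadditive. The test compares only predictions, so it adds no delay or sampling error of its own.

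\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds under Assumptions~\ref{as:delay} and~\ref{as:norm}. Run Algorithm~\ref{alg:main} with any $B>0$ and $\delta\in(0,1)$. For every $\epsilon\ge0$ and every instance of radius $\epsilon$, with probability at least $1-\delta$,
\begin{align*}
\regret(T)\le C\,R_B(\epsilon)+\tau\big(T\wedge\log(2/\delta)\big).
\end{align*}
\end{theorem}

The last term is absorbed as soon as $B\ge\tau\log(2/\delta)$. When $\epsilon$ is known, we can optimize the budget. Define
\begin{align}\label{eq:minimax}
M(\epsilon)=\max_{k\ge1}\big(T\epsilon\rho_k\wedge\sqrt{k\nu_\epsilon T}\big)+m\epsilon\sqrt{d_m}+\big(T\epsilon\wedge\sqrt{\chi_\epsilon T}\big).
\end{align}

\begin{corollary}\label{cor:known}
Let $\epsilon>0$ be known. If $T\epsilon\le\sqrt{\chi_\epsilon T}$, add exactly when $\langle\bmu_0,\xb_t\rangle\ge\tau$. Otherwise run Algorithm~\ref{alg:main} with $B=M(\epsilon)$. On every instance of radius $\epsilon$, we have $\regret(T)\lesssim M(\epsilon)$ with probability at least $1-\delta$.
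\end{corollary}

To compare with \eqref{eq:old}, observe that
\begin{align}\label{eq:iso}
\rho_k\le k^{-1/2}\,2^{1-\lceil k/d\rceil},\qquad d_m\le d\wedge\lceil T/m\rceil,
\end{align}
with equality when $\bSigma_0=\Ib$. Hence $M(\epsilon)\le4T\epsilon$ and $M(\epsilon)=\tilde O(\sqrt{(d+\epsilon)T/\kappa})+m\epsilon\sqrt d$. The proof of \eqref{eq:old} takes ``sufficiently small'' to mean $\epsilon\lesssim\sqrt d/\kappa$, and Corollary~\ref{cor:known} implies \eqref{eq:old} on that whole range.

Table~\ref{tab:rates} evaluates both rates in the isotropic case. Each entry is obtained by finding the $k$ at which the two sides of the minimum cross. For example, let $\epsilon$, $\tau$ and $\kappa$ be constants, and let $m\le\sqrt T\le d$. Then \eqref{eq:old} is linear in $T$, whereas $M(\epsilon)$ is of order $T^{3/4}$.

\begin{table}[t]
\centering
\caption{The estimation term for $\bSigma_0=\Ib$, $\epsilon\le\tau$ and fixed $\delta$, up to constants, where $\nu_0=\tau/\kappa$. To get the full rate, add $\epsilon(m\sqrt d\wedge\sqrt{mT})$ on the left and $B+\epsilon(m\sqrt d\wedge\sqrt{mT})$ on the right.}\label{tab:rates}
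\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|ll}
\toprule
\multicolumn{2}{c|}{Known radius: $M(\epsilon)$} & \multicolumn{2}{c}{Unknown radius: $R_B(\epsilon)$}\\
\multicolumn{2}{c|}{$u=\epsilon\sqrt{T/\nu_0}$} & \multicolumn{2}{c}{$u=\epsilon B/\nu_0$}\\
\midrule
$u\le1$ & $T\epsilon$ & $u\le1$ & $T\epsilon$\\
$1\le u\le d$ & $\nu_0^{1/4}\epsilon^{1/2}T^{3/4}$ & $1\le u\le d^{3/2}$ & $T\epsilon^{2/3}(\nu_0/B)^{1/3}$\\
$u\ge d$ & $\sqrt{\nu_0dT\log(eu/d)}$ & $u\ge d^{3/2}$ & $(\nu_0dT/B)\log(eu/d^{3/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality}

We say that a learner \emph{guarantees $Q$ at radius $\epsilon$} if $\PP(\regret(T)\le Q)\ge1-\delta$ on every instance of radius $\epsilon$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $0<\epsilon\le\tau\le1/2$ and $0<\delta\le1/16$. Let $T$, $m\in[T]$, $\kappa\in(0,1]$ and $\bSigma_0$ be arbitrary, and take $\bmu_0=4\tau\eb_d$. Suppose that a learner, which may be randomized and may know $\epsilon$, guarantees $Q$ at radius $\epsilon$.
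\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $d\ge2$, then $Q\ge c\,M(\epsilon)$.
\item If $d\ge3$ and the learner also guarantees $B>0$ at radius $0$, then $B+Q\ge c\,R_B(\epsilon)/\sqrt{\sigma_2}$.
\end{enumerate}
\end{theorem}

Part (a) and Corollary~\ref{cor:known} identify $M(\epsilon)$ as the minimax regret for the worst-case center, including its dependence on $\tau$, $\kappa$, $\delta$ and the spectrum of $\bSigma_0$. For part (b), suppose that $\sigma_2=O(1)$, and take any learner that guarantees $B\ge\tau\log(2/\delta)$ when the warm start is exact. Algorithm~\ref{alg:main} with budget $B$ then matches the guarantees of that learner at every radius $\epsilon\le\tau$ simultaneously, up to a constant factor and an additive $O(B)$.

The difficulty in part (b) is that testing a warm start can be much easier than repairing it. Against a standard hard instance, a learner could spend a small budget to detect that $\btheta^\star\ne\bmu_0$, and then explore freely. We rule this out by choosing each context orthogonal to the posterior mean of $\btheta^\star-\bmu_0$. Because the feedback is binary, the prior-averaged interaction then has exactly the same law as under an exact warm start.

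\begin{remark}
With $B=\sqrt T$, Theorem~\ref{thm:main} and \eqref{eq:iso} give regret $\tilde O(\sqrt T+\min\{T\epsilon,(d\sqrt T+md)/\kappa\})$ for all $\epsilon\le\sqrt d$. This is \eqref{eq:old} plus $\sqrt T$, without knowledge of $\epsilon$. The extra term is necessary. Take $\bSigma_0=\Ib$, $\epsilon=\tau=1/2$ and $k=d$ in Theorem~\ref{thm:lower}(b). As $T\to\infty$, a guarantee of $\tilde O(d\sqrt T/\kappa)$ at this radius forces $B=\tilde\Omega(\sqrt T)$.
\end{remark}

\section{Conclusion and Future Work}

We determined how the regret of memory gating depends on the quality of the warm start, both when that quality is known and when it is not. Several questions remain. Our lower bounds use adaptive contexts and assume $\epsilon\le\tau\le1/2$, and a better frontier may be possible for stochastic contexts. We have not closed the factor $\sqrt{\sigma_2}$ in Theorem~\ref{thm:lower}(b), which matters when the ellipsoid has one dominant axis. Like Warm-Start UCB, our algorithm needs to know $\kappa$. Finally, our constants are large and unoptimized, and we have not evaluated the algorithm empirically.

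\appendix

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:proofs}

We first show that every level with a large enough radius is accurate. We then prove the upper bounds, and finally the lower bounds.

\subsection{Proof of Accuracy}

Call level $j\in\{0,\dots,J\}$ \emph{valid} if $\|\btheta^\star-\bmu_0\|_{\bSigma_0}\le\epsilon_j$. When a level $j\ge1$ is fixed, we drop its index from $\gamma$, $\lambda$, $\omega_t$, $\Vb_t$ and $\btheta_t$, and write $\nu=\nu_{\epsilon_j}$. The quantities $j_t$, $f_t$, $p_t$, $\omega_t$, $\Vb_t$ and $\btheta_{t-1}$ are $\cF_{t-1}$-measurable, although the learner computes $\btheta_{t-1}$ only later. For the analysis, we define $\btheta_t$ by the same recursion for all $t\le T$. We will repeatedly use that each term of $R_B(\epsilon_j)$ is at most $T\gamma$.

\begin{lemma}\label{lem:design}
Fix $j\in[J]$, and let $\mathcal C=\{t:j_t\le j,\ \omega_t<\gamma/(\gamma+|f_t|)\}$ be the set of capped rounds. Then $\sum_{t\in\mathcal C}1/\omega_t\le12T$. If $\gamma<\epsilon_j$, then also $\log(\det\Vb_T/\det\Vb_0)\le6B\gamma/\nu$.
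\end{lemma}

\begin{proof}
The delay term of \eqref{eq:rate} gives $T\gamma\ge m\epsilon_j\sqrt{d_m}$, that is, $\lambda\ge m^2d_m/T$. Let $n=d\wedge\lceil T/m\rceil$, let $\bPi$ be the orthogonal projection onto the span of $\eb_1,\dots,\eb_n$, and put $\xb_t^\perp=\xb_t-\bPi\xb_t$. If $n<d$, then $d_m\ge n/\sigma_{n+1}\ge T/(m\sigma_{n+1})$, so $\lambda\sigma_{n+1}\ge m$. If $n=d$, then $\xb_t^\perp=0$. In both cases $\|\xb_t^\perp\|^2_{\Vb_{t-1}^{-1}}\le1/m$.

Let $u_t=\|\xb_t\|^2_{\Vb_{t-1}^{-1}}$, so that $1/\omega_t=mu_t$ for $t\in\mathcal C$. The capped rounds with $u_t<4/m$ contribute at most $4T$. In any other capped round, Cauchy--Schwarz gives
\begin{align*}
u_t=\langle\bPi\xb_t,\bPi\Vb_{t-1}^{-1}\xb_t\rangle+\langle\xb_t^\perp,\Vb_{t-1}^{-1}\xb_t\rangle
\le\|\bPi\Vb_{t-1}^{-1}\xb_t\|_2+\sqrt{u_t/m},
\end{align*}
and hence $\|\bPi\Vb_{t-1}^{-1}\xb_t\|_2\ge u_t/2$. By the Sherman--Morrison formula,
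\begin{align*}
\operatorname{tr}(\bPi\Vb_{t-1}^{-1})-\operatorname{tr}(\bPi\Vb_t^{-1})
=\frac{\|\bPi\Vb_{t-1}^{-1}\xb_t\|_2^2}{(m+1)u_t}\ge\frac{u_t}{8m}.
\end{align*}
This trace is nonnegative, never increases, and starts at $d_m/\lambda\le T/m^2$. These rounds therefore contribute at most $8T$, which proves the first claim.

For the second claim, let $k=\lfloor B\gamma/\nu\rfloor+1$. Since $k\nu/B>\gamma$, the estimation term of \eqref{eq:rate} forces $\epsilon_j\rho_k\le\gamma$, that is, $\lambda q_k\ge T/k$. As $\rho_1=1$ and $\gamma<\epsilon_j$, we have $k\ge2$, and so $k\le2B\gamma/\nu$. Let $t_i=\sum_t\omega_t\langle\eb_i,\xb_t\rangle^2$, so that $\sum_it_i\le T$. By Hadamard's inequality,
\begin{align*}
\log\frac{\det\Vb_T}{\det\Vb_0}\le\sum_{i=1}^d\log\Big(1+\frac{t_i}{\lambda\sigma_i}\Big)
\le\sum_{i=1}^d\log\Big(1\vee\frac{q_k}{\sigma_i}\Big)+\sum_{i=1}^d\log\Big(1+\frac{t_i}{\lambda q_k}\Big).
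\end{align*}
The last sum is at most $T/(\lambda q_k)\le k$. For each $i$, at least $\log_4(1\vee q_k/\sigma_i)$ of the numbers $4^l\sigma_i$ lie strictly below $q_k$, and there are fewer than $k$ such numbers in total. The right side is thus at most $k\log4+k\le3k\le6B\gamma/\nu$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $j\in[J]$ be valid with $\gamma<\epsilon_j$, and set $\ell_j=4\kappa B\gamma/(\tau+\epsilon_j)$. Then
\begin{align}\label{eq:ell}
\ell_j\ge4\log\frac{e(\tau+\epsilon_j)}{\tau\delta}\ge4,
\end{align}
and, with probability at least $1-2e^{-\ell_j}$,
\begin{align*}
\sum_{t=1}^T\omega_t\langle\btheta_{t-m-1}-\btheta^\star,\xb_t\rangle^2\le8\cdot10^4\,T\gamma^2 .
\end{align*}
\end{lemma}

\begin{proof}
Since $\gamma<\epsilon_j$, the confidence term of \eqref{eq:rate} forces $\chi_{\epsilon_j}\le B\gamma$, which is \eqref{eq:ell}. Define
\begin{gather*}
\bpsi_t=\sqrt{\omega_t}\,\xb_t,\qquad \zeta_t=\sqrt{\omega_t}\,(\tilde y_t-\eta_t),\qquad r_t=\langle\btheta_{t-1}-\btheta^\star,\bpsi_t\rangle,\\
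h_t=\|\bpsi_t\|^2_{\Vb_{t-1}^{-1}}\le\frac1m,\qquad \gb_t=\Vb_t^{-1}\bpsi_t,\qquad Y_t=\frac{h_t\zeta_t^2}{1+h_t}.
\end{gather*}
Then $\btheta_t-\btheta_{t-1}=(\zeta_t-r_t)\gb_t$, $\|\gb_t\|^2_{\Vb_t}=h_t/(1+h_t)$, and $\Vb_t\preceq(1+1/m)\Vb_{t-1}$.

\emph{Step 1: the noise.} We have $\EE_{t-1}\tilde y_t=\eta_t$, $\EE_{t-1}\tilde y_t^2=\eta_t/(\kappa p_t)$ and $|\tilde y_t-\eta_t|\le1/(\kappa p_t)$. Moreover,
\begin{align}\label{eq:ratio}
\frac{\omega_t}{p_t}\le\frac{\gamma}{\gamma+|f_t|}\cdot\frac{\gamma_0+|f_t|}{\gamma_0}\le\frac{\gamma}{\gamma_0}=\frac{T\gamma}{B}.
\end{align}
Suppose that $\omega_t>0$. Then $j_t\le j$, so both $f_t$ and $\Delta_t$ are within $\epsilon_j$ of $f_t^0$, and $\eta_t\le\tau+2\epsilon_j+f_t$. If $f_t\le0$, this gives $\omega_t\eta_t/p_t\le(\tau+2\epsilon_j)\gamma/\gamma_0$. If $f_t>0$, then $p_t=1$ and $\omega_tf_t\le\gamma<\epsilon_j$, so $\omega_t\eta_t/p_t\le\tau+3\epsilon_j$. In both cases we also have $\omega_t\eta_t/p_t\le\gamma/\gamma_0$. Together with \eqref{eq:ratio} and $\|\xb_t\|_{\Vb_{t-1}^{-1}}\le\lambda^{-1/2}$, this yields
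\begin{align*}
\EE_{t-1}\zeta_t=0,\qquad \EE_{t-1}\zeta_t^2\le v:=\frac{3\nu T\gamma}{B},\qquad
\sqrt{h_t}\,|\zeta_t|\le\frac{\omega_t}{\kappa p_t\sqrt\lambda}\le b:=\frac{\epsilon_j\sqrt T}{\kappa B}.
\end{align*}
Put $\beta=18T\gamma^2$. Then $v\ell_j\le12T\gamma^2\le\beta$ and $b^2\ell_j^2\le16T\gamma^2\le\beta$. Also $Y_t\le b^2$, and Lemma~\ref{lem:design} gives
\begin{align*}
\sum_{t=1}^T\EE_{t-1}Y_t\le v\sum_{t=1}^T\log(1+h_t)=v\log\frac{\det\Vb_T}{\det\Vb_0}\le\beta .
\end{align*}

\emph{Step 2: the error without delay.} Let $P_t=\|\btheta_t-\btheta^\star\|^2_{\Vb_t}$, so that $P_0\le\lambda\epsilon_j^2\le\beta$. Since $\Vb_t(\btheta_t-\btheta^\star)=\Vb_{t-1}(\btheta_{t-1}-\btheta^\star)+\zeta_t\bpsi_t$, the Sherman--Morrison formula gives
\begin{align*}
P_t=P_{t-1}+2r_t\zeta_t+h_t\zeta_t^2-\frac{(r_t+h_t\zeta_t)^2}{1+h_t}
=P_{t-1}-\frac{r_t^2}{1+h_t}+\frac{2r_t\zeta_t}{1+h_t}+Y_t .
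\end{align*}
Apply Lemma~\ref{lem:drift} with $G_t=r_t^2/(1+h_t)$ and $X_t=2r_t\zeta_t/(1+h_t)$. Its conditions follow from Step 1 and $r_t^2\le h_tP_{t-1}$. Since $h_t\le1$, with probability at least $1-e^{-\ell_j}$,
\begin{align}\label{eq:fresh}
\sum_{t=1}^Tr_t^2\le76\beta .
\end{align}

\emph{Step 3: the noise in recent updates.} Let $\alpha=m/(m+1)$, $\nb_0=0$ and $\nb_t=\alpha\nb_{t-1}+\zeta_t\gb_t$. Write $P'_t=\|\nb_t\|^2_{\Vb_t}$. Since $\alpha\Vb_t\preceq\Vb_{t-1}$,
\begin{align*}
P'_t\le P'_{t-1}-\frac{P'_{t-1}}{m+1}+X'_t+Y_t,\qquad X'_t=2\alpha\langle\nb_{t-1},\bpsi_t\rangle\zeta_t .
\end{align*}
Here $\langle\nb_{t-1},\bpsi_t\rangle^2\le h_tP'_{t-1}$. Therefore $|X'_t|\le2b(P'_{t-1})^{1/2}$ and $\EE_{t-1}(X'_t)^2\le4vP'_{t-1}/(m+1)$. By Lemma~\ref{lem:drift} with $G_t=P'_{t-1}/(m+1)$, with probability at least $1-e^{-\ell_j}$,
\begin{align}\label{eq:recent}
\sum_{t=0}^{T-1}P'_t\le38(m+1)\beta\le76m\beta .
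\end{align}

\emph{Step 4: the error with delay.} For $s\le0$, let $\Vb_s=\Vb_0$ and let $\nb_s$, $\gb_s$, $r_s$, $\zeta_s$ and $P'_s$ be zero. Substituting $\zeta_s\gb_s=\nb_s-\alpha\nb_{s-1}$ and telescoping,
\begin{align*}
\btheta_{t-1}-\btheta_{t-m-1}=\nb_{t-1}-\nb_{t-m-1}+\frac1{m+1}\sum_{s=t-m}^{t-1}\nb_{s-1}-\sum_{s=t-m}^{t-1}r_s\gb_s .
\end{align*}
For $t-m-1\le s\le t-1$ we have $\Vb_{t-1}\preceq e\Vb_s$, so $|\langle\ub,\bpsi_t\rangle|\le\sqrt{e/m}\,\|\ub\|_{\Vb_s}$ for every $\ub$. Hence
\begin{align*}
|\langle\btheta_{t-m-1}-\btheta^\star,\bpsi_t\rangle|
\le|r_t|+\frac{\sqrt e}{m}\sum_{s=t-m}^{t-1}|r_s|
+\sqrt{\frac em}\bigg(\sqrt{P'_{t-1}}+\sqrt{P'_{t-m-1}}+\frac1m\sum_{s=t-m}^{t-1}\sqrt{P'_{s-1}}\bigg).
\end{align*}
Take Euclidean norms over $t\in[T]$. By Minkowski's inequality, \eqref{eq:fresh} and \eqref{eq:recent}, the sum of squares of the left side is at most $(1+4\sqrt e)^2\cdot76\beta\le8\cdot10^4\,T\gamma^2$.
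\end{proof}

\begin{lemma}\label{lem:accuracy}
With probability at least $1-\delta/2$, every valid level $j$ satisfies
\begin{align*}
\sum_{t:\,j_t\le j}\phi_t^j(f_t^j-\Delta_t)\le C_0T\gamma_j .
\end{align*}
\end{lemma}

\begin{proof}
If $\epsilon_j\le\gamma_j$, which includes $j=0$, each term is at most $|f_t^j-\Delta_t|\le2\epsilon_j\le2\gamma_j$. So let $\gamma_j<\epsilon_j$, and consider a round with $j_t\le j$. If $t\notin\mathcal C$, then $\phi_t^j(u)\le\omega_tu^2/\gamma$. If $t\in\mathcal C$, then $\phi_t^j(u)\le|u|\le\omega_tu^2/\gamma+\gamma/(4\omega_t)$. The clipping interval contains $\Delta_t$, so $|f_t^j-\Delta_t|\le|\langle\btheta_{t-m-1}-\btheta^\star,\xb_t\rangle|$. By Lemmas~\ref{lem:design} and~\ref{lem:ridge}, the sum is at most $(8\cdot10^4+3)T\gamma\le C_0T\gamma$, except with probability $2e^{-\ell_j}$.

It remains to sum the failure probabilities over the valid levels with $\gamma_j<\epsilon_j$. Let $u=\ell_j/4\ge1$ and $N_j=\kappa B\gamma_j/\tau=u(1+\epsilon_j/\tau)$. By \eqref{eq:ell}, $1+\epsilon_j/\tau\le\delta e^{u-1}$. Since $u\le e^{u-1}$, we get $1\le N_j\le\delta e^{2u-2}$, and hence $e^{-\ell_j}\le e^{-4}\delta^2/N_j^2$. These $N_j$ are distinct terms of a geometric progression with ratio $4$, all at least $1$. The total failure probability is at most $2e^{-4}\delta^2\cdot16/15\le\delta/2$.
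\end{proof}

\subsection{Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\epsilon>\epsilon_J$, then $R_B(\epsilon)>T$ and there is nothing to prove. Otherwise let $i$ be the least level with $\epsilon_i\ge\epsilon$. All levels $j\ge i$ are valid, and $T\gamma_i\le4R_B(\epsilon)$ by minimality of $i$. We work on the event of Lemma~\ref{lem:accuracy}.

We first show that the algorithm never passes level $i$. Put $W_j=\sqrt{C_0T\gamma_j}$, so that $W_{j+1}=2W_j$. For a real sequence $u=(u_t)$, let
\begin{align*}
\Phi_n^j(u)=\Big(\sum_{t\le n}\phi_t^j(u_t)\Big)^{1/2}.
\end{align*}
For $a>0$, the map $x\mapsto x/\sqrt{a+x}$ is increasing on $[0,\infty)$ and its ratio to $x$ is decreasing, so it is subadditive. By Minkowski's inequality, $\Phi_n^j$ satisfies the triangle inequality. It is also nonincreasing in $j$.

Suppose that $j_n\le i$, as is the case for $n=1$. Then $j_t\le i$ for all $t\le n$. A round $t\le n$ contributes to $\Phi_n^i(f-f^i)^2$ only if $j_t<i$. In such a round $Z_{t-1}^i\le16W_i^2$, and the contribution is at most $2\epsilon_i\le2R_B(\epsilon_i)\le W_i^2$. Thus $\Phi_n^i(f-f^i)\le\sqrt{17}\,W_i$, and Lemma~\ref{lem:accuracy} gives
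\begin{align}\label{eq:master}
\Phi_n^i(f-\Delta)\le\sqrt{17}\,W_i+W_i\le6W_i .
\end{align}
For each $j>i$, it follows that
\begin{align*}
\sqrt{Z_n^j}=\Phi_n^j(f-f^j)\le\Phi_n^i(f-\Delta)+\Phi_n^j(f^j-\Delta)\le6W_i+W_j\le4W_j .
\end{align*}
No level above $i$ triggers the test, so $j_{n+1}\le i$. By induction, \eqref{eq:master} holds with $n=T$.

We next convert this into a regret bound. Consider a round with $|f_t-\Delta_t|\ge|f_t|$. Its regret is at most $|\Delta_t|\le2|f_t-\Delta_t|$. Either $|f_t-\Delta_t|\le\gamma_i$, or the denominator of $\phi_t^i(f_t-\Delta_t)$ is at most $3|f_t-\Delta_t|$. In both cases $|f_t-\Delta_t|\le\gamma_i+3\phi_t^i(f_t-\Delta_t)$. By \eqref{eq:master}, these rounds cost at most
\begin{align*}
2T\gamma_i+6\cdot36\,W_i^2\le4(2+216C_0)R_B(\epsilon).
\end{align*}

In every other round, $f_t$ and $\Delta_t$ have the same sign and $|\Delta_t|\le2|f_t|$. Regret then arises only from exploration, and equals
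\begin{align*}
U_t=|\Delta_t|\,\ind\{a_t=\add,\ f_t<0,\ |f_t-\Delta_t|<|f_t|\}.
\end{align*}
Regardless of the event of Lemma~\ref{lem:accuracy}, we have $0\le U_t\le\tau$ and $\EE_{t-1}U_t\le2\gamma_0$. Since $e^x\le1+2x$ on $[0,1]$, we get $\EE_{t-1}e^{U_t/\tau}\le e^{4\gamma_0/\tau}$. By Markov's inequality, $\sum_tU_t\le4B+\tau\log(2/\delta)$ with probability at least $1-\delta/2$. Also $\sum_tU_t\le\tau T$ always. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
In the first case, a wrong decision implies $|\Delta_t|\le|\Delta_t-f_t^0|\le\epsilon$, so the regret is at most $T\epsilon\le M(\epsilon)$. In the second case $B\ge\sqrt{\chi_\epsilon T}$. Hence the confidence term of \eqref{eq:rate} is at most $B$, and so is $\tau(T\wedge\log(2/\delta))\le\tau\sqrt{T\log(2/\delta)}$. For each $k$, either $T\epsilon\rho_k\le B$ or $k\nu_\epsilon T\le B^2$, so the estimation term is at most $B$. The delay term is at most $B$ by \eqref{eq:minimax}. Thus $R_B(\epsilon)\le4B$, and Theorem~\ref{thm:main} applies.
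\end{proof}

\subsection{Lower Bounds}

Throughout this subsection the hypotheses of Theorem~\ref{thm:lower} hold and $d\ge2$. With $\nu_0=\tau/\kappa$, they imply $\nu_\epsilon\le2\nu_0$ and $\chi_\epsilon\le4\nu_0\log(1/\delta)$. We treat the delay, confidence and estimation terms in turn.

\begin{lemma}\label{lem:lb-delay}
We have $Q\ge m\epsilon\sqrt{d_m}/12$.
\end{lemma}

\begin{proof}
Let the delay be $m$ with probability $\kappa$ and $2T$ otherwise. Put $n=(d-1)\wedge\lfloor T/m\rfloor$ and $H=\sum_{i\le n}1/\sigma_i\ge1$. Since $2n\ge d\wedge\lceil T/m\rceil$ and $1/\sigma_i$ is nonincreasing, $H\ge d_m/2$. Let $\btheta^\star=\bmu_0+\sum_{i\le n}w_i\eb_i$, where $w_i=\pm\epsilon/(\sigma_i\sqrt H)$ with independent uniform signs. Then $\|\btheta^\star-\bmu_0\|_{\bSigma_0}=\epsilon$.

For $i\le n$, present $\eb_i/2+\eb_d/4$ throughout the $i$-th block of $m$ rounds, and present $\eb_d/4$ after the last block. In block $i$ we have $\eta_t=\tau+w_i/2\in[0,1]$, and no feedback depending on $w_i$ arrives before the block ends. Each decision in the block is therefore wrong with probability $1/2$. So the regret lies in $[0,G]$, where $G=m\epsilon\sqrt H/2$, and has mean $G/2$. It is at least $G/4$ with probability at least $1/3>\delta$. The same holds for some fixed choice of signs, so $Q\ge G/4$.
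\end{proof}

In the next two lemmas the delay is $1$ with probability $\kappa$ and $2T$ otherwise. An added fact then reveals only the bit $z_t=z_{t,t+1}\sim\mathrm{Bernoulli}(\kappa\eta_t)$. We give this bit to the learner immediately, which can only help it.

\begin{lemma}\label{lem:lb-conf}
If the learner guarantees $B>0$ at radius $0$, then $B+Q\gtrsim T(\epsilon\wedge\chi_\epsilon/B)$.
\end{lemma}

\begin{proof}
Let $\gamma=\frac\epsilon4\wedge\frac{\nu_0\log(1/\delta)}{44B}$, and always present $\frac12\eb_1+\frac{\tau-\gamma}{4\tau}\eb_d$. Let $\PP_0$ and $\PP_1$ correspond to the parameters $\bmu_0$ and $\bmu_0+4\gamma\eb_1$, whose margins are $-\gamma$ and $\gamma$. Let $E$ be the event that at most $n=\lfloor B/\gamma\rfloor$ facts are added. By assumption, $\PP_0(E^c)\le\delta$.

The event $E$ is determined by the learner's random seed and the first $n$ feedback bits. Since $\kappa(\tau+\gamma)\le5/8$, Lemma~\ref{lem:info} bounds the divergence between the two laws of these variables by $11n\gamma^2/\nu_0\le\frac14\log(1/\delta)$. The same lemma then gives $\PP_1(E)\ge\delta^{1/4}/2-\delta>\delta$. On $E$, the regret under $\PP_1$ is at least $T\gamma-B$. Hence $B+Q\ge T\gamma$.
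\end{proof}

\begin{lemma}\label{lem:lb-est}
Let $k\ge1$. Under the hypotheses of parts (a) and (b) of Theorem~\ref{thm:lower}, respectively, we have $Q\ge T\gamma/320$, where
\begin{align*}
\text{(a)}\quad\gamma=\frac{\epsilon\rho_k}{40}\wedge\frac16\sqrt{\frac{k\nu_0}{T}},
\qquad\qquad
\text{(b)}\quad\gamma=\frac{\epsilon\rho_k}{40\sqrt{\sigma_2}}\wedge\frac{k\nu_0}{1440B}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: the prior.} Let $k_i$ count the terms of $q_1,\dots,q_k$ that come from $\sigma_i$, with ties in the ordering broken in favor of smaller $i$. Then $k_1\ge\dots\ge k_d$, $\sum_ik_i=k$, and $\sigma_i4^{k_i-1}\le q_k$ whenever $k_i\ge1$. In case (a), put $n_i=k_i$ for $i<d$ and $n_d=0$. In case (b), put $n_1=n_d=0$, $n_2=k_1$, and $n_i=k_i$ for $2<i<d$. In both cases $\sum_in_i\ge k/3$, and $I=\{i:n_i\ge1\}$ has at most $k$ elements.

Let $\btheta^\star=\bmu_0+\wb$, where $\wb=\sum_iw_i\eb_i$. For $i\in I$, draw $w_i$ independently and uniformly from $[-b_i,b_i]$, with $b_i=5\gamma2^{n_i}$. The other coordinates are zero, except that $w_1=\epsilon/4$ in case (b). The sum $\sum_{i\in I}\sigma_ib_i^2$ is at most $100\gamma^2kq_k$ in case (a), and at most $\sigma_2$ times this in case (b). In both cases it is at most $\epsilon^2/16$. Hence $b_i\le\epsilon/4$ and $\|\wb\|_{\bSigma_0}\le\epsilon$.

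\emph{Step 2: the contexts.} Let $\hat w_i$ and $\sd_i$ be the posterior mean and standard deviation of $w_i$, given the contexts, actions and feedback before round $t$. Call the round \emph{live} if $\sd_i>2\gamma$ for some $i\in I$. In a live round, take the least such $i$ and present
\begin{align*}
\xb_t=\frac{\gamma}{\sd_i}(\eb_i-\hat w_i\ub)+\frac{\tau-\gamma/20}{4\tau}\,\eb_d,
\qquad
\ub=\begin{cases}\eb_d/(4\tau)&\text{in case (a)},\\ 4\eb_1/\epsilon&\text{in case (b)}.\end{cases}
\end{align*}
Since $\gamma/\sd_i<1/2$ and $|\hat w_i|\le\epsilon/4$, the squared norm of $\xb_t$ is at most $1/4+(9/32)^2$ in case (a) and $9/16$ in case (b). In both cases $\langle\btheta^\star,\ub\rangle=1$, so
\begin{align}\label{eq:margin}
\Delta_t=\gamma\Big(\frac{w_i-\hat w_i}{\sd_i}-\frac1{20}\Big).
\end{align}
In particular $|\Delta_t|\le\epsilon/4+\gamma/20\le\tau$, so $\eta_t\in[0,1]$. In a round that is not live, present $\eb_d/4$. Then $\eta_t=\tau$, the posterior does not change, and no later round is live.

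The posterior is the prior multiplied by the likelihoods of the observed bits, so the contexts are deterministic functions of the history. Each likelihood is a nonnegative affine function of a single $w_i$. The posterior of $(w_i)_{i\in I}$ is therefore always a product of log-concave densities.

\emph{Step 3: ending the live rounds requires many additions.} Let $K_t$ be the divergence of the posterior after round $t$ from the prior. It changes only when a fact is added in a live round. Its conditional expected increase is then the mutual information between $\wb$ and $z_t$. With $\bar\eta=\tau-\gamma/20\in[\tau/2,1/2]$, \eqref{eq:margin} and Lemma~\ref{lem:info} bound this increase by
\begin{align*}
\frac{\kappa^2\gamma^2}{\kappa\bar\eta(1-\kappa\bar\eta)}\le\frac{4\gamma^2}{\nu_0}.
\end{align*}
On the other hand, a density with standard deviation at most $2\gamma$ has differential entropy at most $\log(2\gamma\sqrt{2\pi e})\le\log(10\gamma)$, while the prior of $w_i$ has entropy $\log(10\gamma2^{n_i})$. So if round $t$ is not live, then $K_{t-1}\ge\sum_in_i\log2\ge(k/3)\log2$.

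Let $N$ be the number of facts added in live rounds, and let $n\ge0$ be an integer. Stop $K_t$ just after the $n$-th such addition, or at time $T$ if there are fewer. The stopped value is nonnegative and has mean at most $4n\gamma^2/\nu_0$, and it equals $K_T$ when $N\le n$. By Markov's inequality,
\begin{align}\label{eq:resolve}
\PP(N\le n\text{ and some round is not live})\le\frac{18n\gamma^2}{k\nu_0}.
\end{align}

\emph{Step 4: all rounds are live with probability at least $1/2$.} In case (a), this is \eqref{eq:resolve} with $n=T$.

In case (b), consider also the instance of radius $0$ that uses the same rule for contexts but has parameter $\bmu_0$. Here $\langle\bmu_0,\ub\rangle=0$, so a fact added in a live round returns a $\mathrm{Bernoulli}(\kappa\bar\eta)$ bit. By \eqref{eq:margin}, this is exactly the posterior predictive law of that bit under the prior. In the other rounds both laws are $\mathrm{Bernoulli}(\kappa\tau)$. By induction on $t$, the history of contexts, actions and feedback has the same law under $\bmu_0$ as under the prior mixture.

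Under $\bmu_0$ the regret equals $N\gamma/20$. Thus $\PP(N>20B/\gamma)\le\delta$ under $\bmu_0$, and hence also under the mixture. By \eqref{eq:resolve} with $n=\lfloor20B/\gamma\rfloor$, the probability that some round is not live is at most $\delta+1/4\le1/2$.

\emph{Step 5: the regret.} Given the history, the action $a_t$ is independent of $\wb$. In a live round, \eqref{eq:margin} and Lemma~\ref{lem:logconcave} show that $\Delta_t\ge\gamma/20$ and $\Delta_t\le-\gamma/20$ each have posterior probability at least $1/4$. Either action therefore costs at least $\gamma/20$ with conditional probability at least $1/4$. The number of rounds with such a cost is at most $T$ and, by Step 4, has mean at least $T/8$. It is thus at least $T/16$ with probability at least $1/15>\delta$. The same holds for some fixed $\wb$ in the support of the prior, and so $Q\ge T\gamma/320$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
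For part (b), Lemmas~\ref{lem:lb-delay}, \ref{lem:lb-conf} and~\ref{lem:lb-est}(b) show that each term of \eqref{eq:rate} is $O(\sqrt{\sigma_2}\,(B+Q))$. For part (a), Lemmas~\ref{lem:lb-delay} and~\ref{lem:lb-est}(a) show that $Q>0$ and that the first two terms of \eqref{eq:minimax} are $O(Q)$. The learner also guarantees $Q$ at radius $0$. Lemma~\ref{lem:lb-conf} with $B=Q$ gives $Q\gtrsim T(\epsilon\wedge\chi_\epsilon/Q)$, and hence $Q\gtrsim T\epsilon\wedge\sqrt{\chi_\epsilon T}$.
\end{proof}

\section{Supplementary Lemmas}

The first lemma follows from a standard Freedman-type argument, which we give in full.

\begin{lemma}\label{lem:drift}
Let $\beta,v,b>0$ and $\ell\ge1$ satisfy $v\ell\le\beta$ and $b^2\ell^2\le\beta$. Let $P_t,G_t,Y_t\ge0$ and $X_t$ be adapted processes, with $G_t$ being $\cF_{t-1}$-measurable. Suppose that, almost surely, $P_0\le\beta$, $\sum_{t\le T}\EE_{t-1}Y_t\le\beta$, and for all $t\in[T]$,
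\begin{gather*}
P_t\le P_{t-1}-G_t+X_t+Y_t,\qquad Y_t\le b^2,\\
\EE_{t-1}X_t=0,\qquad \EE_{t-1}X_t^2\le4vG_t,\qquad |X_t|\le2b\sqrt{P_{t-1}} .
\end{gather*}
Then $\sum_{t\le T}G_t\le38\beta$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $\alpha=\ell/(16\beta)$, and let $N$ be the first $t$ with $P_t+\frac12\sum_{s\le t}G_s>19\beta$, or $\infty$ if there is none. On the $\cF_{t-1}$-measurable event $\{t\le N\}$ we have $P_{t-1}\le19\beta$, so $\alpha|X_t+Y_t|\le(2\sqrt{19}+1)/16\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with $8\alpha v\le1/2$ and $2\alpha b^2\le1$, we get on this event
\begin{align*}
\EE_{t-1}e^{\alpha(X_t+Y_t)}\le1+\alpha\EE_{t-1}Y_t+8\alpha^2vG_t+2\alpha^2b^2\EE_{t-1}Y_t\le e^{\alpha(G_t/2+2\EE_{t-1}Y_t)} .
\end{align*}
Hence $\exp\big(\alpha\sum_{s\le t\wedge N}(X_s+Y_s-G_s/2-2\EE_{s-1}Y_s)\big)$ is a supermartingale starting at $1$. If $N\le T$, the sum at $t=T$ is at least $P_N-P_0+\frac12\sum_{s\le N}G_s-2\beta>16\beta$. By Markov's inequality, $\PP(N\le T)\le e^{-16\alpha\beta}=e^{-\ell}$.
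\end{proof}

\begin{lemma}[Lemmas 5.4 and 5.5(a), \citealp{lovasz2007}]\label{lem:logconcave}
Let $U$ be a real random variable with a log-concave density, mean $0$ and variance $1$. Then $\PP(U\ge0)\ge1/e$, $\PP(U\le0)\ge1/e$, and the density is at most $1$. Consequently, $\PP(U\ge1/10)\ge1/e-1/10>1/4$.
\end{lemma}

\begin{lemma}[Chapter 14, \citealp{lattimore2020}]\label{lem:info}
For probability measures $\PP_0,\PP_1$ and any event $E$, the Bretagnolle--Huber inequality states that $\PP_0(E^c)+\PP_1(E)\ge\frac12e^{-\KL(\PP_0\|\PP_1)}$. Also, since $\KL$ is at most the $\chi^2$-divergence, for $p\in[0,1]$ and $q\in(0,1)$,
\begin{align*}
\KL\big(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Bernoulli}(q)\big)\le\frac{(p-q)^2}{q(1-q)} .
\end{align*}
\end{lemma}

\end{document}
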